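\documentclass[notitlepage,reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
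\newcommand{\Lg}{\mathcal{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\jap}[1]{\langle#1\rangle}
\DeclareMathOperator{\trace}{Tr}

\begin{document}

\title[Spurious limits of the relative value iteration]
{On the spurious limits of the risk-sensitive\\ relative value iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The risk-sensitive relative value iteration for a nondegenerate controlled
diffusion on $\Rd$ can be attracted to an equilibrium whose value is not optimal,
although its ground state diffusion is exponentially ergodic.
We consider drifts of growth $\abs{x}^\theta$ and inf-compact costs of growth
$\abs{x}^{2\theta}$, $0<\theta<1$, and the equilibria whose ground state diffusion has
an invariant law with exponential tails.
Their values form a set of Hausdorff dimension zero if $(d-1)\theta<1$,
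and can fill an interval if $(d-1)\theta\ge1$.
For drifts affine in the control, a lower bound on the cost in terms of the
relative entropy rate excludes non-optimal values if the square root of the cost
is convex in the control, and no higher power of the cost will do.
\end{abstract}

\maketitle

\section{Introduction}

The optimal value of an infinite horizon risk-sensitive control problem with
inf-compact cost is, under suitable growth conditions, the principal eigenvalue
$\lambda_*$ of a Bellman operator $\cG$.
To compute it, Arapostathis and Borkar \cite{AB} introduced the relative value
iteration (RVI)
\begin{equation}\label{E-RVI}
\partial_t\Phi(t,x) \,=\, \cG\Phi(t,x)-\Phi(t,0)\,\Phi(t,x)\,,
\qquad \Phi(0,\cdot)=\Phi_0\,.
\end{equation}
They proved local convergence when the ground state diffusion is positive
recurrent, and global convergence under blanket stability.
Global convergence for near-monotone costs was obtained under a structural
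condition in \cite{HAP}, and exponential rates for a modified scheme under
uniform stability in \cite{AP}.
All these results concern the equilibrium that belongs to $\lambda_*$.
However, $\lambda_*$ does not appear in \eqref{E-RVI}, and every positive
eigenfunction of $\cG$ with a positive eigenvalue gives an equilibrium.
We ask how many eigenvalues share the ergodic property which
makes the principal one attracting.

For linear operators, and for Bellman equations whose Hamiltonian is convex in the
gradient, the principal eigenvalue is the only one: above it, the ground state
diffusion is transient \cite{Pinsky,KS,Ichihara,ABS}.
(Non-optimal solutions of the average cost equation are discussed in \cite{Ari}.)
The risk-sensitive minimization problem has no such convexity, and behaves differently.
For an illustration, let $\D X_t=-U_tX_t\,\D t+\D W_t$ on $\RR$, with
$U_t\in\{2,5\}$ and costs $c(x,2)=\frac32x^2$ and $c(x,5)=12x^2$. Then
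\begin{equation*}
\E^{-px^2/2}\,\cG\,\E^{px^2/2} \,=\,
\tfrac p2+\tfrac{x^2}{2}\min\bigl\{(p-1)(p-3),\,(p-4)(p-6)\bigr\}\,.
\end{equation*}
The choices $p=1$ and $p=4$ give the eigenvalues $\frac12$ and $2$, and in both
cases the ground state diffusion is $\D X_t=-X_t\,\D t+\D W_t$.

In this work we determine how large the set of such eigenvalues can be.
We use the model of \cite{AB}, in which the drift grows at most like $\abs{x}^\theta$ and
the cost at most like $\abs{x}^{2\theta}$, with $0<\theta<1$.
Let $\Sigma_\beta$ be the set of eigenvalues having a ground state diffusion
whose invariant law integrates $\E^{\eta\abs{x}^\beta}$ for some $\eta>0$.
Each positive element of $\Sigma_\beta$ is the limit of $\Phi(t,0)$ for all
initial conditions comparable to its eigenfunction (Theorem~\ref{T-attr}).
The critical exponent is
\begin{equation}\label{E-crit}
\beta_c \,\df\, (1+\theta)\,\frac{d-1}{d}\,.
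\end{equation}
If $\beta>\beta_c$, then $\Sigma_\beta$ has Hausdorff dimension zero
(Theorem~\ref{T-thin}).
If $1\le\beta\le\beta_c$, it can contain any prescribed compact interval
(Theorem~\ref{T-sharp}).
Also, $\Sigma_{1+\theta}$ is always countable, and this fails for each smaller
exponent.
Theorem~\ref{T-conv} gives, for drifts affine in the control and under a
convexity hypothesis on the cost, a test which certifies that an eigenvalue equals
$\lambda_*$.

Eigenvalues of this kind play the role of critical values of the map that sends a control
to its cost, and the proofs borrow from the theory of Sard's theorem.
The idea of bounding a set of critical values through metric entropy is Yomdin's
\cite{Yomdin}.
Filling an interval with critical values by means of digit expansions goes back to
Whitney \cite{Whitney} and Kupka \cite{Kupka}.

\section{Results for General Models}

The state process is the controlled diffusion
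\begin{equation*}
\D X_t \,=\, b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t
\end{equation*}
on $\Rd$, where $W$ is a standard Wiener process and $U$ takes values in a
compact metrizable space $\Act$.
We write $\Uadm$ and $\Usm$ for the admissible and the stationary Markov controls;
see \cite{ABG} for these, and for the standard facts on recurrence used below.
Let $a\df\sigma\sigma^{\mathsf T}$, $\abs{p}_a^2\df p\cdot ap$, and
$\jap{x}\df(1+\abs{x}^2)^{1/2}$.
The open ball of radius $R$ around $x$ is $B_R(x)$, with $B_R\df B_R(0)$,
and $\tau_R$ is the exit time from $B_R$.
Our hypotheses are those of \cite[Assumption~3.1]{AB}.

\begin{assumption}\label{A}
The following hold.
\begin{enumerate}
\item[(i)]
The drift $b$ and the running cost $c$ are continuous on $\Rd\times\Act$.
The functions $b$, $c$ and $\sigma$ are locally Lipschitz in $x$, uniformly in $u$,
and $a$ is bounded and uniformly elliptic.
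\item[(ii)]
For some $\theta\in(0,1)$ and $C_0>0$ we have
$\abs{b(x,u)}\le C_0\jap{x}^\theta$ and $\abs{c(x,u)}\le C_0\jap{x}^{2\theta}$.
Moreover, as $\abs{x}\to\infty$,
\begin{equation*}
\underline c(x)\,\df\,\min_{u\in\Act}\,c(x,u)\,\to\,\infty\,,\qquad
\max_{u\in\Act}\,\bigl(b(x,u)\cdot x\bigr)^+ \,=\, o\bigl(\abs{x}^{1-\theta}\bigr)\,.
\end{equation*}
\end{enumerate}
\end{assumption}

Define
\begin{equation*}
\Lg_uf \,\df\, \tfrac12\trace(a\nabla^2f)+b(\cdot,u)\cdot\nabla f\,,\qquad
\cG f \,\df\, \min_{u\in\Act}\,\bigl[\Lg_uf+c(\cdot,u)f\bigr]\,.
\end{equation*}
For $v\in\Usm$, the symbols $\Lg_v$ and $c_v$ mean that $u=v(x)$.
The cost of $U\in\Uadm$ is
\begin{equation*}
\Lambda^x_U \,\df\, \limsup_{T\to\infty}\,\frac1T\log
\Exp^x_U\Bigl[\E^{\int_0^Tc(X_t,U_t)\,\D t}\Bigr]\,.
\end{equation*}
The principal eigenvalue $\lambda_*$ is the infimum of those $\lambda$ for which
$\cG\phi\le\lambda\phi$ has a positive solution in $W^{2,d}_{\mathrm{loc}}(\Rd)$.
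By \cite[Theorem~3.1]{AB}, if Assumption~\ref{A} holds and $\lambda_*<\infty$, then
\begin{equation}\label{E-value}
\lambda_* \,=\, \inf_{U\in\Uadm}\,\Lambda^x_U\qquad\forall\,x\in\Rd\,.
\end{equation}
Assumption~\ref{A} is in force throughout this section.

\subsection{The ergodic eigenpairs}

\begin{definition}
An \emph{eigenpair} $(\lambda,\Psi)$ consists of $\lambda\in\RR$ and a positive
$\Psi\in C^2(\Rd)$ with $\cG\Psi=\lambda\Psi$ and $\Psi(0)=1$.
We write $\psi\df\log\Psi$.
A \emph{selector} is a control $v\in\Usm$ which attains the minimum in $\cG\Psi$ at
every point.
The \emph{ground state diffusion} under $v\in\Usm$ is the diffusion with generator
\begin{equation*}
\widetilde\Lg_v \,\df\, \Lg_v+a\nabla\psi\cdot\nabla\,,
\end{equation*}
and $\widetilde\Prob^x_v$, $\widetilde\Exp^x_v$ refer to its law.
The eigenpair is \emph{ergodic} if this diffusion is positive recurrent under some
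selector, and then $\mu$ denotes its invariant probability measure.
For $\beta>0$, we let $\Sigma_\beta$ be the set of eigenvalues of the ergodic
eigenpairs that satisfy $\int\E^{\eta\abs{x}^\beta}\,\D\mu<\infty$ for some $\eta>0$.
\end{definition}

For $\lambda=\lambda_*$, ergodicity is hypothesis \textsf{(H1)} of \cite{AB}.
Every eigenvalue is at least $\lambda_*$, and we call it \emph{spurious}
if it is larger.

If $v$ is a selector, then
\begin{equation}\label{E-id}
\Psi\,\widetilde\Lg_v\Bigl(\frac{f}{\Psi}\Bigr) \,=\, (\Lg_v+c_v-\lambda)f
\,\ge\, \cG f-\lambda f\qquad\forall\,f\in C^2(\Rd)\,.
\end{equation}
By Girsanov's theorem, for any $v\in\Usm$ under which the ground state diffusion does
not explode, the density of its law on $[0,t]$ satisfies
\begin{equation}\label{E-Gir}
\frac{\D\widetilde\Prob^x_v}{\D\Prob^x_v}
\,=\, \frac{\Psi(X_t)}{\Psi(x)}\,\E^{-\int_0^t\frac{\Lg_v\Psi}{\Psi}(X_s)\,\D s}
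\,\le\, \frac{\Psi(X_t)}{\Psi(x)}\,\E^{\int_0^t[c_v(X_s)-\lambda]\,\D s}\,,
\end{equation}
with equality when $v$ is a selector.

\begin{lemma}\label{L-osc}
For each $n\in\NN$ there is a constant $C_n$ such that every eigenpair with
$\abs{\lambda}\le n$ satisfies
\begin{equation*}
\abs{\psi(x)-\psi(y)} \,\le\, C_n\bigl(1+R^\theta\abs{x-y}\bigr)
\qquad\forall\,x,y\in B_{2R}\,,\ \forall\,R\ge1\,.
\end{equation*}
\end{lemma}

\begin{proof}
The function $\Psi$ solves the linear equation $(\Lg_v+c_v-\lambda)\Psi=0$.
After a dilation by the factor $R^\theta$, the coefficients of this equation on
$B_{4R}$ are bounded independently of $R$.
By the Harnack inequality \cite[Corollary~9.25]{GT}, $\psi$ has uniformly bounded
oscillation on the balls of radius $R^{-\theta}$ centered in $B_{2R}$.
Now cover the segment from $x$ to $y$ by such balls.
\end{proof}

\subsection{The relative value iteration}

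Let $(\lambda,\Psi)$ be an eigenpair, and let $\Phi_0\in C^2(\Rd)$ satisfy
\begin{equation}\label{E-init}
\kappa^{-1}\Psi\,\le\,\Phi_0\,\le\,\kappa\Psi\qquad\text{for some }\kappa\ge1\,.
\end{equation}
By Lemma~\ref{L-osc}, $\psi(x)=O(\jap{x}^{1+\theta})$.
The comparison principle holds for $\partial_tf=\cG f$ among functions that are
$O(\E^{C\abs{x}^2})$ on bounded time intervals \cite[Chapter~2, Section~4]{Friedman}.
Let $\cS_t\Phi_0$ be the solution in this class with initial condition $\Phi_0$.
It lies between $\kappa^{-1}\E^{\lambda t}\Psi$ and $\kappa\,\E^{\lambda t}\Psi$.
The corresponding solution of \eqref{E-RVI} is
\begin{equation}\label{E-sol}
\Phi(t,x) \,=\, \frac{\cS_t\Phi_0(x)}{1+\int_0^t\cS_s\Phi_0(0)\,\D s}\,.
\end{equation}
Part (a) of the next theorem records that the local convergence result
\cite[Theorem~3.2]{AB} does not depend on the minimality of the eigenvalue.
Its proof uses the same monotone quantity.

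\begin{theorem}\label{T-attr}
Let $(\lambda,\Psi)$ be an eigenpair which is ergodic under the selector $v$.
\begin{enumerate}
\item[\textup{(a)}]
If $\lambda>0$ and \eqref{E-init} holds, then $\Phi(t,\cdot)\to\lambda\Psi$
locally uniformly. In particular $\Phi(t,0)\to\lambda$.
\item[\textup{(b)}]
If $v'\in\Usm$ agrees with $v$ outside a compact set, then
$\Lambda^x_{v'}\ge\lambda$. If $\inf\Psi>0$, then $\Lambda^x_v=\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $w(t,\cdot)\df\E^{-\lambda t}\cS_t\Phi_0/\Psi$ takes values in
$[\kappa^{-1},\kappa]$, and $\partial_tw\le\widetilde\Lg_vw$ by \eqref{E-id}. Hence
\begin{equation*}
w(t+s,x)\,\le\,\widetilde\Exp^x_v\bigl[w(t,X_s)\bigr]\,.
\end{equation*}
Integration shows that $\mu(w(t,\cdot))$ decreases to some $\kappa_0>0$.
Letting $s\to\infty$ and then $t\to\infty$ gives
$\limsup_{t\to\infty}w(t,x)\le\kappa_0$ for all $x$.
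These two facts imply that $w(t,\cdot)\to\kappa_0$ in $L^1(\mu)$.
The convergence is locally uniform, since $\mu$ has full support and
the functions $w(t,\cdot)$, $t\ge1$, are locally equicontinuous by interior estimates.
Part (a) now follows from \eqref{E-sol}.

The operators $\widetilde\Lg_{v'}$ and $\widetilde\Lg_v$ agree outside a ball, so
the first also generates a positive recurrent diffusion. By \eqref{E-Gir},
\begin{equation*}
\Exp^x_{v'}\Bigl[\E^{\int_0^T[c_{v'}(X_t)-\lambda]\,\D t}\Bigr]
\,\ge\, \Psi(x)\,\widetilde\Exp^x_{v'}\bigl[\Psi(X_T)^{-1}\bigr]\,,
\end{equation*}
with equality for $v'=v$.
The right-hand side stays away from $0$ as $T\to\infty$, and it is bounded if
$\inf\Psi>0$. This proves (b).
\end{proof}

Thus, when $\inf\Psi>0$, a spurious limit is not exposed by evaluating the cost of its
selector, nor by changing the selector on a bounded set.

\subsection{The size of the ergodic spectrum}

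The next lemma shows that a small gap between eigenvalues forces a large gap
between the eigenfunctions on a distant sphere.

\begin{lemma}\label{L-sep}
Let $(\lambda,\Psi)$ be an ergodic eigenpair and $(\lambda',\Psi')$ any eigenpair,
with $\abs{\lambda},\abs{\lambda'}\le n$.
Then, with a constant $C$ that depends only on $n$ and the model,
\begin{equation*}
\lambda'-\lambda \,\le\, C R^{2\theta}\,\frac{\mu(B_{R-1}^c)}{\mu(B_1)}\,
\max_{\partial B_R}\,\frac{\Psi'}{\Psi}\qquad\forall\,R\ge2\,.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\varepsilon\df\lambda'-\lambda>0$.
Let $v$ be the selector associated with $\mu$, and $h\df\Psi'/\Psi$.
Then $\widetilde\Lg_vh\ge\varepsilon h$ by \eqref{E-id}.
Lemma~\ref{L-osc} and It\^o's formula give
\begin{equation}\label{E-sep1}
C^{-1} \,\le\, h(y) \,\le\,
\widetilde\Exp^y_v\bigl[\E^{-\varepsilon\tau_R}\bigr]\,\max_{\partial B_R}h
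\qquad\forall\,y\in B_1\,.
\end{equation}
Let $x\in\partial B_R$, and let $\zeta$ be the exit time from $B_{R^{-\theta}}(x)$.
On this ball $\Lg_v\abs{\,\cdot-x}^2\le C$, so that
$\Prob^x_v(\zeta\le t)\le CR^{2\theta}t$.
This is at most $\frac12$ when $t=t_R$ is a small enough multiple of $R^{-2\theta}$.
On the event $\{\zeta>t_R\}$, the density \eqref{E-Gir} at time $t_R$ is at least
$C^{-1}$, by Lemma~\ref{L-osc} and the bound on $c$.
Therefore $\widetilde\Prob^x_v(\zeta>t_R)\ge C^{-1}$.
Stationarity, and the strong Markov property at $\tau_R$, now yield
\begin{equation*}
\frac{\mu(B_{R-1}^c)}{\varepsilon}
\,=\, \int_\Rd\widetilde\Exp^y_v\biggl[\int_0^\infty\E^{-\varepsilon t}\,
\mathbf 1_{B_{R-1}^c}(X_t)\,\D t\biggr]\mu(\D y)
\,\ge\, \frac{1}{CR^{2\theta}}\int_{B_1}
\widetilde\Exp^y_v\bigl[\E^{-\varepsilon\tau_R}\bigr]\,\mu(\D y)\,.
\end{equation*}
Combining this with \eqref{E-sep1} completes the proof.
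\end{proof}

\begin{theorem}\label{T-thin}
Grant Assumption~\ref{A}, and let $\beta_c$ be as in \eqref{E-crit}.
\begin{enumerate}
\item[\textup{(a)}]
If $\beta>\beta_c$, then $\Sigma_\beta$ is a countable union of sets of upper box
dimension zero. In particular, it has Hausdorff dimension zero.
\item[\textup{(b)}]
The set $\Sigma_{1+\theta}$ is at most countable.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $\Sigma_\beta$ decrease with $\beta$, so we may take $\beta\le1+\theta$.
Let $\mathscr E_n$ be the class of ergodic eigenpairs with
\begin{equation*}
\abs{\lambda}\le n\,,\qquad \mu(B_1)\ge n^{-1}\,,\qquad
\mu(B_R^c)\le n\,\E^{-R^\beta/n}\quad\forall\,R>0\,,
\end{equation*}
and let $S_n$ be the set of their eigenvalues. Then $\Sigma_\beta=\bigcup_nS_n$.
Fix $n$, let $R$ be large, and put
\begin{equation*}
D\df\frac{R^\beta}{4n}\,,\qquad J\df R^{1+\theta-\beta}\,,\qquad
\varrho\df\frac{D}{8C_nR^\theta}\,.
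\end{equation*}
We may assume that $D\ge8C_n$. Applying Lemma~\ref{L-sep} in both directions, we get
\begin{equation}\label{E-thin1}
\abs{\lambda-\lambda'} \,\le\,
\exp\Bigl(\max_{\partial B_R}\,\abs{\psi-\psi'}-2D\Bigr)
\end{equation}
for any two members of $\mathscr E_n$.

Let $x_1,\dots,x_N$ be a maximal $\varrho$-separated subset of $\partial B_R$, so that
$N\le CJ^{d-1}$.
Following the classical count of Lipschitz functions \cite{KT}, assign to each member
of $\mathscr E_n$ the code $\bigl(\lfloor2\psi(x_i)/D\rfloor\bigr)_{i\le N}$.
By Lemma~\ref{L-osc}, $\psi$ changes by at most $D/4$ over a distance $\varrho$.
Two members with the same code therefore satisfy $\abs{\psi-\psi'}\le D$ on
$\partial B_R$, and so $\abs{\lambda-\lambda'}\le\E^{-D}$ by \eqref{E-thin1}.

Each entry of the code takes at most $CJ$ values.
If $d=1$, there are at most two entries.
If $d\ge2$, the sphere is connected, and we can order the points so that each $x_i$,
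$i\ge2$, is within $2\varrho$ of an earlier one.
Over this distance $\psi$ changes by less than $D/2$, which leaves three choices for
each entry after the first.
In all cases, $S_n$ is covered by at most
\begin{equation*}
CJ^2\exp\bigl(CJ^{d-1}\bigr)
\end{equation*}
sets of diameter at most $\E^{-D}$, with $C$ independent of $R$.

The inequality $\beta>\beta_c$ says that $(1+\theta-\beta)(d-1)<\beta$.
The logarithm of the covering number is then $o(D)$ as $R\to\infty$, which
proves (a).
If $\beta=1+\theta$, then $J=1$ and the covering number stays bounded.
Hence $S_n$ is finite, which proves (b).
\end{proof}

\section{Results on Sharpness}

We now show that the exponents in Theorem~\ref{T-thin} cannot be improved in the
range $\beta\ge1$.

\begin{theorem}\label{T-sharp}
Let $d\ge1$ and $\theta\in(0,1)$.
Each of the following holds for some model satisfying Assumption~\ref{A}.
\begin{enumerate}
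\item[\textup{(a)}]
$\Sigma_{1+\theta}$ contains a prescribed finite set.
\item[\textup{(b)}]
For a given $\beta\in[1,1+\theta)$, $\Sigma_\beta$ contains a Cantor set.
\item[\textup{(c)}]
For a given $\beta$ with $1\le\beta\le\beta_c$, $\Sigma_\beta$ contains a prescribed
compact interval.
\end{enumerate}
In each model, the eigenpairs in question have inf-compact eigenfunctions and constant
selectors, and they all have the same ground state diffusion, which is exponentially
ergodic.
In \textup{(a)}, in \textup{(b)}, and in \textup{(c)} with $\beta=1$, the matrix $\sigma$ is
the identity.
\end{theorem}

Note that $\beta_c\ge1$ if and only if $(d-1)\theta\ge1$.
In that case, by Theorem~\ref{T-attr}, there is for each compact interval
$I\subset(0,\infty)$ a single control problem on which the RVI can be made to converge
to any number in $I$ by the choice of $\Phi_0$.
The limit is unaffected by bounded perturbations of $\log\Phi_0$.

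\subsection{The realization of a family of eigenpairs}

We prescribe the ground state diffusion and the eigenfunctions, and derive
the model from them.

\begin{lemma}\label{L-real}
Let $\sA=\frac12\trace(a\nabla^2)+\tilde b\cdot\nabla$ have smooth coefficients, with
$a$ bounded and uniformly elliptic and $\abs{\tilde b}\le C\jap{x}^\theta$.
Let $\Act$ be compact and metrizable, and let $u\mapsto(\varepsilon_u,\delta_u)$ be a
continuous map into $\RR\times C^3_{\mathrm{loc}}(\Rd)$ which takes the value $(0,0)$.
Suppose that $\abs{\nabla\delta_u}\le C\jap{x}^\theta$ for all $u$, and that
\begin{equation}\label{E-W}
\bigl\lvert\sA(\delta_u-\delta_{u'})-(\varepsilon_u-\varepsilon_{u'})\bigr\rvert
\,\le\, K\,\abs{\nabla(\delta_u-\delta_{u'})}_a^2\qquad\forall\,u,u'\in\Act\,.
\end{equation}
Then for all $\lambda_0\in\RR$ and $\kappa\ge2K$ there is a model satisfying
Assumption~\ref{A} in which each $\lambda_u\df\lambda_0+\kappa\varepsilon_u$ is an
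eigenvalue with an inf-compact eigenfunction, selector $v\equiv u$, and
$\widetilde\Lg_v=\sA$.
\end{lemma}

\begin{proof}
Let $\sigma\df a^{1/2}$ and, for a large constant $M$, put
$\psi_u\df M(\jap{x}^{1+\theta}-1)+\kappa(\delta_u-\delta_u(0))$ and
\begin{equation}\label{E-model}
b(\cdot,u)\,\df\,\tilde b-a\nabla\psi_u\,,\qquad
c(\cdot,u)\,\df\,\lambda_u-\sA\psi_u+\tfrac12\abs{\nabla\psi_u}_a^2\,.
\end{equation}
By \eqref{E-W}, $\abs{\sA\delta_u}\le C\jap{x}^{2\theta}$, so that
$\abs{\sA\psi_u}\le C(M+\kappa)\jap{x}^{2\theta}$.
The regularity and the growth bounds in Assumption~\ref{A} follow.
The last term of $c$ is of order $M^2\abs{x}^{2\theta}$.
So if $M$ is large, then outside a ball we have $c\ge\abs{x}^{2\theta}$,
$b\cdot x<0$ and $\psi_u\ge\abs{x}^{1+\theta}$ for all $u$.

Completing the square gives, for $\varphi\in C^2(\Rd)$,
\begin{equation*}
\E^{-\varphi}\bigl(\Lg_{u'}+c(\cdot,u')\bigr)\E^{\varphi}
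\,=\, \lambda_{u'}+\sA(\varphi-\psi_{u'})+\tfrac12\abs{\nabla(\varphi-\psi_{u'})}_a^2\,.
\end{equation*}
Take $\varphi=\psi_u$. By \eqref{E-W}, the right-hand side is at least
$\lambda_u+(\frac12-\frac K\kappa)\abs{\nabla(\psi_u-\psi_{u'})}_a^2\ge\lambda_u$,
and it equals $\lambda_u$ for $u'=u$.
So $(\lambda_u,\E^{\psi_u})$ is an eigenpair with selector $u$.
Its ground state diffusion has drift $\tilde b$ by \eqref{E-model}.
\end{proof}

\subsection{Finite sets and Cantor sets}

Here we use $\sA=\frac12\Delta-\frac12\nabla\jap{x}^\beta\cdot\nabla$.
Its invariant density is proportional to $\E^{-\jap{x}^\beta}$.
For $\beta\ge1$ it is exponentially ergodic, with Lyapunov function
$\E^{\jap{x}^\beta/2}$ \cite[Theorem~6.1]{MT}.

\begin{proof}[Proof of Theorem~\ref{T-sharp}\,\textup{(a)} and \textup{(b)}]
For (a), let the prescribed set be $\{\lambda_0,\dots,\lambda_N\}$.
Take $\beta=1+\theta$, $\Act=\{0,\dots,N\}$, and $\delta_j\df j\,x_1\jap{x}^\theta$.
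Then $\jap{x}^\theta\le\abs{\nabla\delta_1}\le2\jap{x}^\theta$ and
$\abs{\sA\delta_1}\le C\jap{x}^{2\theta}$.
Thus \eqref{E-W} holds with a single constant $K$ for all choices of
$\varepsilon_j\in[-1,1]$.
Apply Lemma~\ref{L-real} with $\kappa$ large and
$\varepsilon_j=(\lambda_j-\lambda_0)/\kappa$.

For (b), let $r=\abs{x}$, and let $\phi$ be the smooth radial solution of $\sA\phi=1$
with $\phi(0)=0$, that is,
\begin{equation*}
\phi'(r) \,=\, 2r^{1-d}\,\E^{\jap{r}^\beta}\int_0^rs^{d-1}\E^{-\jap{s}^\beta}\,\D s\,.
\end{equation*}
The function $p\df\phi'/\jap{r}^\theta$ satisfies $\abs{p'}\le Cr^{\beta-1}p$ for $r\ge1$.
Fix a smooth nondecreasing function $F_0$ which equals $y$ for $y\le1$ and is constant
for $y\ge2$.
Choose $\gamma_k\in(0,1]$, decreasing in $k\in\NN$, so that $\gamma_kp(r)<1$ whenever
$r^{1+\theta-\beta}\le3^k$.
Define $\varepsilon_k\df3^{-k}\gamma_k$, and radial functions $\delta_k$ by
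\begin{equation*}
\delta_k(0)=0\,,\qquad\delta_k'(r)\,=\,3^{-k}\jap{r}^\theta F_0\bigl(\gamma_kp(r)\bigr)\,.
\end{equation*}
Where $\gamma_kp<1$ we have $\delta_k'=\varepsilon_k\phi'$, and so
$\sA\delta_k=\varepsilon_k$.
Elsewhere, $\delta_k'\ge3^{-k}r^\theta\ge r^{\beta-1}\ge1$ and
$\abs{\sA\delta_k}\le Cr^{\beta-1}\delta_k'$.
Hence, on all of $\Rd$,
\begin{equation*}
\abs{\sA\delta_k-\varepsilon_k}\,\le\, C(\delta_k')^2\,,\qquad
0\,\le\,\delta_{k+1}'\,\le\,\tfrac13\delta_k'\,.
\end{equation*}
For $u\in\Act\df\{0,1\}^\NN$ put
$(\varepsilon_u,\delta_u)\df\sum_ku_k(\varepsilon_k,\delta_k)$.
This is continuous in $u$, because on any ball $\delta_k=\varepsilon_k\phi$ for all
large $k$.
If $u$ and $u'$ first differ at the index $k$, then
$\abs{\nabla(\delta_u-\delta_{u'})}\ge\frac12\delta_k'$, while the left-hand side of
\eqref{E-W} is at most $2C(\delta_k')^2$.
So Lemma~\ref{L-real} applies.
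The map $u\mapsto\varepsilon_u$ is injective since
$\varepsilon_{k+1}\le\varepsilon_k/3$, and its range is a Cantor set.
\end{proof}

\subsection{Intervals}

To fill an interval we need $\varepsilon_k$ proportional to $2^{-k}$.
With exponential tails, Lemma~\ref{L-sep} then requires the $k$-th digit to be visible
at a distance of order $k$ from the origin.
We store each digit in its own thin horn.
A horn has width of order $R^{1-\theta}$ on $\partial B_R$, so there is room for about
$R^{(d-1)\theta}$ of them, and this is enough precisely when $(d-1)\theta\ge1$.

\begin{proposition}\label{P-horn}
Let $d\ge3$, $\vartheta\df\frac1{d-1}$, and let $\varpi$ be a smooth, bounded, positive
radial function on $\Rd$.
There is a smooth vector field $\tilde b$ with $\abs{\tilde b}\le C\jap{x}^\vartheta$ such
that $\sA\df\frac12\Delta+\tilde b\cdot\nabla$ acts on radial functions as
$\frac12\partial_r^2-\partial_r$ for $r=\abs{x}\ge1$, and has the following property.
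There are $k_0\in\NN$, positive constants $\varepsilon$ and $K$, and smooth functions
$\delta_k$, $k\ge k_0$, such that for all $s_k\in\{-1,0,1\}$ the series
$\delta=\sum_ks_k\delta_k$ converges in $C^3_{\mathrm{loc}}$, uniformly in $(s_k)$, and
\begin{equation}\label{E-horn}
\abs{\nabla\delta}\,\le\, K\jap{x}^\vartheta\,,\qquad
\Bigl\lvert\sA\delta-\varepsilon\varpi\sum_{k\ge k_0}s_k2^{-k}\Bigr\rvert
\,\le\, K\abs{\nabla\delta}^2\,.
\end{equation}
\end{proposition}

\begin{proof}
We use parameters $L$, $\nu$, $k_0$ and $\varepsilon$, chosen in this order.
Constants denoted by $C_d$ depend only on $d$.
Those denoted by $C$ may also depend on $\varpi$, $L$, $\nu$ and $k_0$, but not on
$k$ or $\varepsilon$.
Fix a smooth rotationally symmetric radial vector field $b_0$ which equals
$-(1+\frac{d-1}{2r})\frac xr$ for $r\ge1$, and let
$\sA_0\df\frac12\Delta+b_0\cdot\nabla$.
Also fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on
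$[1,\infty)$, and $\chi'>0$ on $(0,1)$.

\smallskip\noindent
\emph{Step 1. A harmonic function in a horn.}
Let $\nu\ge64$, let $\omega$ be a unit vector, and put $m\df1-\omega\cdot x/r$.
Then $\nabla m\cdot x=0$, $\abs{\nabla m}^2=m(2-m)r^{-2}$, and
$\Delta m=(d-1)(1-m)r^{-2}$.
For $r\ge1$ define
\begin{gather*}
\ell\,\df\,2r+\nu\log r-A_1m-A_2m^2\,,\qquad
A_1\,\df\,\frac{\nu(2r+\nu-1)}{d-1}\,,\qquad A_2\,\df\,\nu r^{1+4\vartheta}\,,\\
Q\,\df\,-\partial_m\ell\,=\,A_1+2A_2m\,,\qquad P\,\df\,\frac{Q\sqrt m}{r}\,.
\end{gather*}
We work in the horn $\sH\df\{r\ge\nu,\ A_1m+A_2m^2\le4r\}$. There we have
\begin{equation}\label{E-h1}
\Bigl\lvert\frac xr-\omega\Bigr\rvert=\sqrt{2m}\le2\nu^{-1/4}r^{-\vartheta}\,,\qquad
m\le\tfrac14\,,\qquad Qm\le8r\,,\qquad P\le Cr^\vartheta\,.
\end{equation}
A direct computation gives
\begin{equation*}
Z\,\df\,\E^{-\ell}\sA_0\E^{\ell}\,=\,\tfrac12\ell_{rr}+\tfrac12\ell_r(\ell_r-2)
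+\frac{m(2-m)(Q^2-2A_2)-(d-1)(1-m)Q}{2r^2}\,.
\end{equation*}
This is a polynomial in $m$, and it vanishes at $m=0$ by the choice of $A_1$.
Since $\vartheta\le\frac12$, the derivatives $\ell_r$ and $\ell_{rr}$ differ from their
values $2+\nu/r$ and $-\nu/r^2$ at $m=0$ by at most $2Qm/r$ and $3Qm/r^2$,
respectively.
Using $Qm\le8r$ and $Q\ge r/C_d$, we obtain
$\abs{Z}\le C_d\,m\,(Q^2+A_2)r^{-2}$ in $\sH$.
The vector field
\begin{equation*}
\xi\,\df\,\frac{r^2Z}{Q\,m(2-m)}\,\nabla m
\end{equation*}
is smooth near $\sH$ and orthogonal to $x$, and $\xi\cdot\nabla\ell=-Z$. Thus
\begin{equation}\label{E-h2}
(\sA_0+\xi\cdot\nabla)\,\E^\ell\,=\,0\quad\text{in }\sH\,.
\end{equation}
From $Q\ge\sqrt{A_1A_2m}$ we get
$A_2\sqrt m/(Qr)\le r^{-1}\sqrt{A_2/A_1}\le C_dr^{2\vartheta-1}\le C_d$.
Also, $\abs{\nabla\ell}^2=\ell_r^2+(2-m)P^2$, where $\abs{\ell_r}\le C_d$ and
$\ell_r\ge2-2P\sqrt m\ge2-P$. Therefore
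\begin{equation}\label{E-h3}
\abs{\xi}\,\le\, C_d(1+P)\,,\qquad
\max\{1,P\}\,\le\,\abs{\nabla\ell}\,\le\, C_d(1+P)\qquad\text{in }\sH\,.
\end{equation}
Finally, $P=A_1r^{-2}z+2A_2r^{-4}z^3$, where
$z\df r\sqrt m=\abs{x-r\omega}/\sqrt2$ is a Lipschitz function of $x$, and both
coefficients are at most $C_d$ for $r\ge\nu$. It follows that
\begin{equation}\label{E-h4}
1+P(y)\,\le\, C_d\bigl(1+P(x)\bigr)\qquad\text{if }x,y\in\sH\,,\ \abs{x-y}\le2\,,
\end{equation}
and that $P\le C_d$ at the points of $\sH$ within distance $2$ of the ray $\RR_+\omega$.

\smallskip\noindent
\emph{Step 2. The drift.}
By comparing areas, we can choose unit vectors $\omega_1,\omega_2,\dots$ successively in
the hemisphere $\{x_1\ge0\}$ so that $\abs{\omega_j-\omega_k}\ge k^{-\vartheta}/C_d$ for
$j<k$.
Let $r_k\df k/L$, and
\begin{equation*}
\Gamma_k\,\df\,\Bigl\{r\ge\tfrac12r_k\,,\
\bigl\lvert\tfrac xr-\omega_k\bigr\rvert\le4\nu^{-1/4}r^{-\vartheta}\Bigr\}\,.
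\end{equation*}
If $\Gamma_j$ meets $\Gamma_k$ and $j<k$, then
$\abs{\omega_j-\omega_k}\le8\nu^{-1/4}(2L)^\vartheta k^{-\vartheta}$.
We fix $\nu$ so large that this is impossible.

Let $\sH_k$ and $\xi_k$ be the objects of Step~1 for $\omega=\omega_k$, and let $\ell_k$
be the corresponding function $\ell$ minus the constant $3r_k$.
Put $\Omega_k\df\{r>1,\ \ell_k+r>0\}$.
On this set $A_1m+A_2m^2<3r+\nu\log r-3r_k$.
Hence, for large $k$, we have $\Omega_k\subset\sH_k\cap\{r\ge\frac34r_k\}$.
By \eqref{E-h1}, and since $\vartheta<1$, all points within distance $2$ of $\Omega_k$
then lie in the interior of $\Gamma_k$.
We fix $k_0$ so that these statements hold for $k\ge k_0$, and so that the
corresponding sets $\Gamma_k$ avoid the negative $x_1$-axis.
From now on all indices are at least $k_0$. Define
\begin{equation*}
\tilde b\,\df\, b_0+\sum_k\chi(\ell_k+r)\,\xi_k\,,\qquad
h_k\,\df\,\chi(\ell_k+r-1)\,\E^{\ell_k}\,,\qquad e_k\,\df\,\sA h_k\,,
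\end{equation*}
where each term with index $k$ is extended by zero outside $\Omega_k$.

The field $\tilde b$ is smooth, and $\abs{\tilde b}\le C\jap{x}^\vartheta$ by \eqref{E-h1}
and \eqref{E-h3}.
The operators $\sA$ and $\sA_0$ agree on radial functions.
In particular $\sA\E^r=-\frac12\E^r$ for $r\ge1$.
So the diffusion generated by $\sA$ is exponentially ergodic, and its invariant law
$\mu$ satisfies $\mu(\E^r)<\infty$.
By \eqref{E-h3} and \eqref{E-h4},
\begin{equation}\label{E-h5}
1+\sup_{B_1(x)}\abs{\tilde b}\,\le\, C_d\,\abs{\nabla\ell_k(x)}\qquad\forall\,x\in\Omega_k\,.
\end{equation}
By \eqref{E-h2}, we have $\sA\E^{\ell_k}=0$, that is,
$\sA\ell_k=-\frac12\abs{\nabla\ell_k}^2$, on the support of $h_k$.
Hence $e_k$ is supported in $\{1\le\ell_k+r\le2\}$, where
$h_k\le\E^{\ell_k}\le\E^{2-r}<1$, and
\begin{equation}\label{E-h6}
\abs{e_k}\,\le\, C\jap{x}^{2\vartheta}\E^{-r}\,\le\, C\E^{-r/2}\,.
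\end{equation}

\smallskip\noindent
\emph{Step 3. The flux through a horn.}
We claim that
\begin{equation}\label{E-flux}
\mu(e_k)\,\ge\, C^{-1}\E^{-\widehat C r_k}\,,
\end{equation}
where $\widehat C$ depends only on $d$.
Let $G(y)\df\int_0^y\chi(s-1)\,\D s$.
The function $h_k-G(h_k)$ is bounded, and its image under $\sA$ is
$e_k-\frac12\chi'(h_k-1)\abs{\nabla h_k}^2$, which has polynomial growth.
By Dynkin's formula for the stationary process, this image has zero mean. Thus
\begin{equation*}
\mu(e_k)\,=\,\tfrac12\int_\Rd\chi'(h_k-1)\,\abs{\nabla h_k}^2\,\D\mu\,.
\end{equation*}
Let $y_k$ be the point of the ray $\RR_+\omega_k$ at which $h_k=\frac32$, so that
$\abs{y_k}\le2r_k$.
Near $y_k$ we have $1\le\abs{\nabla\ell_k}\le C_d$.
So the integrand is at least $C^{-1}$ on a ball of radius $C^{-1}$ around $y_k$, and it
remains to bound the density $\pi$ of $\mu$ from below there.

We join $0$ to $y_k$ by a path.
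First follow the negative $x_1$-axis to the sphere of radius $r_k/2$, and then
a great circle to $r_k\omega_k/2$.
The sets $\Gamma_j$, $j<k$, meet this sphere in disjoint caps, and those with $j>k$ do not
meet it.
Replace the part of the circle inside each of these caps by a shortest arc in the
boundary of the cap.
This is possible because $d\ge3$, and it multiplies the length by a factor less than $2$.
Finally, follow the ray $\RR_+\omega_k$ to $y_k$.
The path has length at most $6r_k$.
Its distance from $\Omega_j$ is at least $2$ for $j\ne k$, and it comes closer than that to
$\Omega_k$ only along the ray.
By Step~1, $\abs{\tilde b}\le C_d$ in $B_2(x)$ for every point $x$ of the path.
The positive function $\pi$ solves $\frac12\Delta\pi=\operatorname{div}(\pi\tilde b)$.
Chaining the Harnack inequality \cite[Theorem~8.20]{GT} along the path, we obtain
$\pi\ge\pi(0)\,\E^{-\widehat Cr_k}$ on $B_1(y_k)$. This proves \eqref{E-flux}.

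Since $\widehat C$ depends only on $d$, we may take $L\df2\widehat C$ at the outset.
Then $\mu(e_k)\ge C^{-1}\E^{-k/2}$.

\smallskip\noindent
\emph{Step 4. Correctors.}
Let $\phi$ be a smooth radial function with
$\phi'(r)=2\int_r^\infty\E^{-2(s-r)}\varpi(s)\,\D s$ for $r\ge1$.
Then $\nabla\phi$ is bounded, $g\df\varpi+\sA\phi$ vanishes outside $B_1$, and
$\mu(g)=\mu(\varpi)>0$. The functions
\begin{equation*}
g_k\,\df\, e_k-\frac{\mu(e_k)}{\mu(g)}\,g
\end{equation*}
have zero mean, and $\abs{g_k}\le C\E^{-r/2}$ by \eqref{E-h6}.
With $X$ the diffusion generated by $\sA$, let
\begin{equation*}
\rho_k(x)\,\df\,\lim_{\alpha\downarrow0}\,
\Exp^x\biggl[\int_0^\infty\E^{-\alpha t}g_k(X_t)\,\D t\biggr]\,.
\end{equation*}
By exponential ergodicity, these expectations converge locally uniformly, and are
bounded on $\overline B_1$ uniformly in $\alpha$ and $k$.
Since $\sA\E^{-r/2}=\frac58\E^{-r/2}$ for $r\ge1$, the expected integral of
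$\E^{-\abs{X_t}/2}$ up to the hitting time of $\overline B_1$ is at most $\frac85$.
The strong Markov property then gives $\abs{\rho_k}\le C$ on $\Rd$.
Also $\sA\rho_k=-g_k$.
The interior gradient estimate, applied on a ball around $x$ of radius
$(1+\sup_{B_1(x)}\abs{\tilde b})^{-1}$, yields
\begin{equation}\label{E-h7}
\abs{\nabla\rho_k(x)}\,\le\, C\Bigl(1+\sup_{B_1(x)}\abs{\tilde b}\Bigr)\,.
\end{equation}
On a fixed ball only finitely many $e_k$ are nonzero, so the family $(\rho_k)$ is bounded
in $C^3_{\mathrm{loc}}$.

\smallskip\noindent
\emph{Step 5. The functions $\delta_k$.}
Put
\begin{equation*}
\varepsilon_k\,\df\,\varepsilon2^{-k}\,,\qquad
\gamma_k\,\df\,\varepsilon_k\,\frac{\mu(g)}{\mu(e_k)}\,.
\end{equation*}
By Step~3, and since $\sqrt\E<2$, we have $\sum_k\gamma_k\le C\varepsilon$.
We take $\varepsilon$ so small that this sum is at most $1$.
Let $F$ be smooth, with $F'>0$, $F(y)=y$ for $y\le1$, and $F'(y)=1/y$ for $y\ge2$. Define
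\begin{equation*}
\delta_k\,\df\, F(\gamma_kh_k)+\gamma_k\rho_k-\varepsilon_k\phi\,.
\end{equation*}
The series $\delta=\sum_ks_k\delta_k$ converges as required.
Since $F'(\gamma_kh_k)=1$ on the support of $e_k$, we find that
\begin{equation}\label{E-h8}
\sA\delta_k\,=\,\varepsilon_k\varpi+f_k\,,\qquad
f_k\,\df\,\tfrac12F''(\gamma_kh_k)\,\gamma_k^2\,\abs{\nabla h_k}^2\,.
\end{equation}
Write $\delta=\sum_ks_kF(\gamma_kh_k)+\mathscr R$.
The terms of the sum have disjoint supports, and their gradients are bounded by
$C\abs{\nabla\ell_k}\le C\jap{x}^\vartheta$.
By \eqref{E-h5} and \eqref{E-h7},
\begin{equation*}
\abs{\nabla\mathscr R}\le C\varepsilon\jap{x}^\vartheta\ \text{ on }\Rd\,,\qquad
\abs{\nabla\mathscr R}\le C\varepsilon\abs{\nabla\ell_k}\ \text{ on }\Omega_k\,.
\end{equation*}
This gives the first inequality in \eqref{E-horn}.

By \eqref{E-h8}, the left-hand side of the second inequality is $\abs{\sum_ks_kf_k}$.
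It vanishes at $x$ unless $s_k\ne0$ and $\gamma_kh_k(x)\ge1$ for some $k$, and this $k$
is then unique.
Near such a point $h_k=\E^{\ell_k}$.
For $y\ge1$, the function $y^2\abs{F''(y)}$ is bounded and $yF'(y)$ is bounded away from
zero. Hence
\begin{equation*}
\abs{f_k(x)}\,\le\, C\abs{\nabla\ell_k(x)}^2\,,\qquad
\abs{\nabla\delta(x)}\,\ge\,(C^{-1}-C\varepsilon)\,\abs{\nabla\ell_k(x)}\,.
\end{equation*}
For small $\varepsilon$ this proves the second inequality in \eqref{E-horn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-sharp}\,\textup{(c)}]
Since $\theta<1$, the hypothesis $1\le\beta\le\beta_c$ implies that $d\ge3$.
It also implies that $\beta-1+\beta\vartheta\le\theta$.
Let $\Theta(x)\df\jap{x}^{\beta-1}x$, which is a diffeomorphism of $\Rd$.
Apply Proposition~\ref{P-horn} with the function $\varpi$ given by
$\varpi\circ\Theta=\jap{x}^{2-2\beta}$, and define $\widehat\sA$ by
\begin{equation*}
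\widehat\sA(f\circ\Theta)\,\df\,\jap{x}^{2\beta-2}\,(\sA f)\circ\Theta\,.
\end{equation*}
Its diffusion matrix $a=\jap{x}^{2\beta-2}(\nabla\Theta)^{-2}$ has eigenvalues in
$[\beta^{-2},1]$, and
\begin{equation*}
\abs{\nabla(f\circ\Theta)}_a\,=\,\jap{x}^{\beta-1}\,\abs{\nabla f}\circ\Theta\,.
\end{equation*}
At the point $\Theta(x)$, the first and second derivatives of $\Theta^{-1}$ are
$O(\jap{x}^{1-\beta})$ and $O(\jap{x}^{1-2\beta})$.
So the drift of $\widehat\sA$ is $O(\jap{x}^{\beta-1+\beta\vartheta})$, and hence
$O(\jap{x}^\theta)$.
The function $V\df\E^{\abs{\Theta}}$ satisfies $\widehat\sA V\le-\frac12V$ outside a ball.
Therefore $\widehat\sA$ is exponentially ergodic, and its invariant law integrates
$\E^{\abs{x}^\beta}$.

Let $\Act$ be the space of binary sequences $(u_k)_{k\ge k_0}$, and put
\begin{equation*}
\varepsilon_u\,\df\,\varepsilon\sum_{k\ge k_0}u_k2^{-k}\,,\qquad
\delta_u\,\df\,\sum_{k\ge k_0}u_k\,\delta_k\circ\Theta\,.
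\end{equation*}
By \eqref{E-horn}, the hypotheses of Lemma~\ref{L-real} hold for $\widehat\sA$.
The eigenvalues $\lambda_u$ fill the interval
$[\lambda_0,\lambda_0+\kappa\varepsilon2^{1-k_0}]$, where $\lambda_0\in\RR$ and
$\kappa\ge2K$ are arbitrary.
\end{proof}

\section{Results under Convexity}

The last remark of \cite{AB} proposes a structural condition which compares
$\min_uc(\cdot,u)$ with the relative entropy rate $\frac12\abs{\nabla\psi}_a^2$.
We consider a condition of the same type that involves only the cost of the selector
$v$, namely
\begin{equation}\label{E-ent}
c_v\,\ge\,\bigl(\tfrac12+\eta\bigr)\abs{\nabla\psi}_a^2-C_1\quad\text{on }\Rd\,,
\qquad\text{for some }\eta>0\text{ and }C_1\ge0\,.
\end{equation}
Whether it excludes spurious eigenvalues depends on which power of the cost is convex.

\begin{theorem}\label{T-conv}
Grant Assumption~\ref{A}.
Suppose that $\Act$ is a convex subset of a Euclidean space, that $b(x,\cdot)$ is affine,
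and that $c\ge0$.
\begin{enumerate}
\item[\textup{(a)}]
If $c(x,\cdot)^{1/2}$ is convex for each $x$, then every eigenpair with a selector
satisfying \eqref{E-ent} has $\lambda=\lambda_*$.
\item[\textup{(b)}]
For each $\alpha>\frac12$, $d\ge1$ and $\theta\in(0,1)$, there is such a model in which
$c(x,\cdot)^\alpha$ is convex for each $x$, and an exponentially ergodic eigenpair
satisfies \eqref{E-ent} with $\lambda>\lambda_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $x$, let $q\df\abs{\nabla\psi}_a^2$, and for $s>0$ define
\begin{equation*}
H(s)\,\df\,\tfrac s2\trace(a\nabla^2\psi)+\tfrac{s^2}2q
+\min_{u\in\Act}\,\bigl[s\,b(x,u)\cdot\nabla\psi+c(x,u)\bigr]\,.
\end{equation*}
Then $H(1)=\lambda$.
Since $c(x,\cdot)^{1/2}$ is convex, $c(x,u)/s$ is jointly convex in $(u,s)$.
Consequently $H(s)/s$ is convex.
It is bounded above by $\lambda+\frac{s-1}2q+(\frac1s-1)c_v$, with equality at $s=1$, so
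its derivative at $s=1$ is $\frac q2-c_v$.
By convexity and \eqref{E-ent},
\begin{equation*}
H(s)\,\ge\, s\lambda+s(1-s)(\eta q-C_1)\,,\qquad 0<s\le1\,.
\end{equation*}
On the other hand, writing $c=sc+(1-s)c$ in the minimum, we obtain
\begin{equation*}
H(s)\,\ge\, s\lambda+(1-s)\,\underline c-\tfrac12s(1-s)q\,,\qquad 0<s\le1\,.
\end{equation*}
Averaging the two bounds with weights $1-\eta'$ and $\eta'\df\frac{\eta}{1+2\eta}$ gives
\begin{equation}\label{E-conv1}
H(s)-\tfrac\eta2s(1-s)q\,\ge\,\lambda+(1-s)\bigl(\eta'\underline c-C_1-\lambda\bigr)\,.
\end{equation}

For $n\in\NN$ consider the bounded positive function
$\Psi_n\df(\Psi^{-\eta}+n^{-1})^{-1/\eta}$.
As a function of $\psi$, its logarithm has first derivative $s=n/(n+\Psi^\eta)$ and
second derivative $-\eta s(1-s)$.
So $\cG\Psi_n/\Psi_n$ is the left-hand side of \eqref{E-conv1} for this value of $s$.
The last factor in \eqref{E-conv1} is nonnegative outside a compact set, and on that set
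$s\to1$ uniformly as $n\to\infty$.
Thus, for any $\lambda'<\lambda$, we have $\cG\Psi_n\ge\lambda'\Psi_n$ when $n$ is large.
By It\^o's formula,
\begin{equation*}
\Psi_n(x)\,\le\, n^{1/\eta}\,
\Exp^x_U\Bigl[\E^{\int_0^{T\wedge\tau_R}[c(X_t,U_t)-\lambda']\,\D t}\Bigr]
\qquad\forall\,U\in\Uadm\,.
\end{equation*}
Since $c\ge0$, dominated convergence allows us to let $R\to\infty$ whenever
$\Exp^x_U[\E^{\int_0^Tc\,\D t}]$ is finite.
We conclude that $\Lambda^x_U\ge\lambda'$ for all $U$.
By \eqref{E-value}, $\lambda_*\ge\lambda$, and so $\lambda=\lambda_*$.

\smallskip
(b) It is enough to treat $\alpha\in(\frac12,1]$.
Start from the model in the proof of Theorem~\ref{T-sharp}\,(a) with $\Act=\{0,1\}$ and
$\lambda_1=\lambda_0+1$.
Write $b_j$, $c_j$ for its coefficients, $p\df\nabla\psi_1$, and
$y\df\nabla(\psi_1-\psi_0)$. By \eqref{E-W} and \eqref{E-model},
\begin{equation*}
b_1-b_0=-y\,,\qquad c_1-c_0=p\cdot y-\tfrac12\abs{y}^2+f\,,\qquad
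\abs{f}\le\tfrac K\kappa\abs{y}^2\,.
\end{equation*}
Let $\gamma>0$ be small, and take $\kappa\ge K/\gamma$.
Choose $M$, and then $\lambda_0$, so large that
\begin{equation*}
2c_1\,\ge\,\max\bigl\{(1-\gamma)\abs{p}^2,\ \gamma^{-2}\abs{y}^2\bigr\}\quad\text{on }\Rd\,.
\end{equation*}
Here $M$ takes care of the region $\abs{x}\ge1$, and $\lambda_0$ of the unit ball.
As $\abs{c_1-c_0}\le\abs{y}(\abs{p}+\abs{y})$, the function $z\df(c_1-c_0)/c_1$ satisfies
\begin{equation*}
z=O(\gamma)\,,\qquad c_1z^2\le\bigl(2+O(\gamma)\bigr)\abs{y}^2\,,
\end{equation*}
uniformly in $x$. In particular $c_0>0$.

Extend the model to $\Act=[0,1]$ by making $b$ and $c^\alpha$ affine in $u$.
Assumption~\ref{A} still holds.
The function $u\mapsto b(x,u)\cdot p+c(x,u)$ is convex, and its derivative at $u=1$ is
\begin{align*}
-p\cdot y+\frac{c_1}{\alpha}\bigl(1-(1-z)^\alpha\bigr)
&\,=\,-\tfrac12\abs{y}^2+f+\Bigl(\frac{1-\alpha}2+O(\gamma)\Bigr)c_1z^2\\
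&\,\le\,\bigl(\tfrac12-\alpha+O(\gamma)\bigr)\abs{y}^2\,.
\end{align*}
For small $\gamma$ this is negative.
So $(\lambda_1,\E^{\psi_1})$ is still an eigenpair, with the selector $v\equiv1$ and the
same ground state diffusion.
Since $\cG\E^{\psi_0}\le\lambda_0\E^{\psi_0}$, we have $\lambda_*\le\lambda_0<\lambda_1$.
Finally, $-\sA\jap{x}^{1+\theta}\sim\frac12(1+\theta)^2\abs{x}^{2\theta}$ at infinity.
For large $M$ this gives
$c_1-\frac12\abs{p}^2=\lambda_1-\sA\psi_1\ge\abs{x}^{2\theta}-C$.
As $\abs{p}^2\le C\jap{x}^{2\theta}$, condition \eqref{E-ent} follows.
\end{proof}

\begin{remark}
The spurious limits in Theorem~\ref{T-sharp} are reached from initial conditions
satisfying \eqref{E-init}, which are unbounded.
These include the eigenfunction of a constant control of finite cost, which is a
natural starting point for the algorithm.
We make no claim that a bounded initial condition can lead to a spurious limit.
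\end{remark}

\begin{remark}
For $\beta\ge1$, Theorems~\ref{T-thin} and~\ref{T-sharp} show that $\Sigma_\beta$ can
contain an interval if and only if $\beta\le\beta_c$.
Since $\Sigma_\beta$ decreases with $\beta$, the same holds for all $\beta>0$ when
$(d-1)\theta\ge1$.
The remaining range $\beta\le\beta_c<1$ is not settled here.
The change of variables in the proof of Theorem~\ref{T-sharp}\,(c) would make $\varpi$
unbounded, and the gradient of the corrector $\phi$ would no longer be dominated
along the axes of the horns.
\end{remark}

\end{document}
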